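# Information-theoretically secure generalized Nash equilibrium seeking in strongly monotone games: a near-tight trade-off among bits, leakage and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Event-triggered coding-decoding is meant to make generalized Nash equilibrium (GNE) seeking both efficient and secure. This paper determines how far the two goals are compatible when a curious, computationally unbounded player should learn little beyond the equilibrium and its constraint prices. We consider the worst case over two classes of strongly monotone games with Lipschitz pseudo-gradients. The first consists of general games with a public feasible set, where $d$ is the largest dimension of the joint action of one player's rivals. The second consists of separable market games with $d$ shared capacity constraints. Fix a class with $d\ge2$, let the accuracy $\varepsilon$ be small, and put $L=\ln(1/\varepsilon)$. For a leakage budget $\ell$ below a small multiple of $L$, the optimal number of bits per player is $L(L/\ell)^{d/2}$, up to a constant and a power of $\ln(L/\ell)$. The upper bound uses private links and a trusted mediator. The lower bound allows both, and covers every triggering and coding rule. Consequently, with bounded leakage or any fixed level of statistical security, the best error after $k$ steps over finite-alphabet links is $\exp(-k^{2/(d+2)+o(1)})$, so linear convergence is impossible. Against one curious player, this rate is attained without a mediator on every 2-connected network of at least three players.

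**Keywords** noncooperative games, event-triggered communication, coding-decoding, information-theoretic security, communication complexity

## 1 Introduction

Agents that compete for shared resources must exchange messages to find a generalized Nash equilibrium (GNE), because each knows only its own cost [1, 2]. These messages occupy bandwidth. They also tell competitors how an agent would behave away from the equilibrium, which is often what the agent most wishes to hide.

Event-triggered communication and quantization address the first problem. Yang et al. [1] combined them in an event-triggered coding-decoding (ETCD) scheme and proved convergence to the variational GNE. For Nash equilibrium problems, compressed and quantized schemes even converge linearly [3, 4]. Coding-decoding (CD) is also proposed in [1] as a remedy for the second problem, although no security notion is defined there. Later work gives differential privacy bounds for particular event-triggered quantized algorithms [5, 6]. The question underlying [1] has remained: can equilibrium seeking be efficient and secure at once?

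We use the standard of secure multiparty computation: a participant should be able to simulate what it sees from its own data and the solution [7–9]. General protocols meet this standard at a cost proportional to circuit size [7], but an arbitrary cost function has no small circuit. In one dimension this difficulty can be avoided, since the comparisons made by a bisection are determined by its answer [10]. Communication lower bounds are known for particular finite functions [11, 12], and privacy-communication trade-offs are known for auctions [13]. To our knowledge, no such trade-off was known for equilibrium seeking.

The contributions are as follows, for the two classes of games in Section 2, with effective dimension $d\ge2$ and $L=\ln(1/\varepsilon)$.

(1) A CD-based algorithm with a mediator reaches accuracy $\varepsilon$ and leaks at most $\ell$, using $O(L(1+L/\ell)^{d/2})$ bits per player (Theorem 1).

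(2) For small $\varepsilon$ and small $\ell/L$, no scheme improves on this in the worst case by more than a factor $O(\ln^{2d+1}(L/\ell))$. The lower bound accounts for information carried by silence, and it extends to security in total variation (Theorem 2).

(3) The optimal secure convergence rate over finite-alphabet links is therefore $\exp(-k^{2/(d+2)+o(1)})$, and every linearly convergent scheme leaks $\Omega(k)$ in $k$ steps (Corollary 1). For general games of $N\ge3$ scalar players the exponent is $2/(N+1)$.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbf e_i$ is the $i$-th unit vector, and $\mathbf 1$ is the all-ones vector. $\mathrm{KL}$, $\mathrm{TV}$ and $I(\cdot\,;\cdot)$ denote relative entropy, total variation distance and mutual information, with natural logarithms. We write $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the class of games, including its dimensions. Put $\sigma(u)=3u^2-2u^3$ for $u\in[0,1]$.

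## 2 Problem formulation

### 2.1 Game formulation

There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{n_i}$ and alone knows its cost $J_i(x_i,x_{-i})$, which is convex and continuously differentiable in $x_i$. Let $n=\sum_in_i$, let $X\subseteq\mathbb R^n$ be the joint feasible set, and let $F=\mathrm{col}(\nabla_{x_i}J_i)$.

**Definition 1.** The variational GNE (v-GNE) is the point $x^*\in X$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in X$. The *solution* of the game is the pair $(x^*,F(x^*))$.

The vector $F(x^*)$ carries the constraint prices. It equals $-A^{\mathrm T}\lambda^*$ when the active constraints are $Ax\le b$ with multiplier $\lambda^*$.

**Assumption 1.** For public constants $0<\mu<\bar\mu$ and $R>0$, the map $F$ is $\mu$-strongly monotone and $\bar\mu$-Lipschitz on $\mathbb R^n$, and $\|x^*\|+\|F(x^*)\|\le R$.

We study two classes of games satisfying Assumption 1.

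- *General games.* $X$ is a fixed public closed convex set with $0$ in its interior, and the costs are arbitrary. Put $d=n-\min_in_i$.
- *Market games.* Each $J_i$ depends only on $x_i\in\mathbb R^m$, and $X=\{x:\sum_ix_i\le0\}$. Private endowments can be absorbed by translating $x_i$. Here $F(x^*)=-\mathbf 1\otimes\lambda^*$. Put $d=m$.

### 2.2 Communication network

The players, possibly with trusted helper nodes such as a mediator, are joined by a fixed network of private links. A *scheme* runs for finitely many synchronous steps. At each step and on each link, a node sends a symbol from a countable alphabet or stays silent. Its choice is any randomized function of its own cost and history. Keys and correlated randomness are treated as messages from a helper. All nodes follow the scheme.

The *view* of a player consists of its cost, its random choices, and everything it sends and receives. Its *record* is the sequence of everything it sends, including silences. A scheme *uses $C$ bits* if each player's record takes at most $2^C$ values over all games and random choices. Messages of helpers are free. With a fixed finite alphabet, $k$ steps use $O(k)$ bits. If each player triggers at most $E$ times in those steps, they use $O(E\ln(k+1))$ bits.

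**Definition 2.** A scheme is *$\varepsilon$-accurate with failure probability $p$* if, in every game of the class, each player $i$ computes from its view an estimate within $\varepsilon$ of $x_i^*$ with probability at least $1-p$.

**Definition 3.** A scheme *leaks at most $\ell$* if for every $i$ there are laws $\mathrm{Sim}_i$ such that, in every game of the class,
$$\mathrm{KL}\big(\text{view of }i\ \big\|\ \mathrm{Sim}_i(J_i,x^*,F(x^*))\big)\le\ell .$$
It is *$\delta$-secure* if the same holds with $\mathrm{TV}\le\delta$.

Leakage at most $\ell$ implies, under any prior, that a view carries at most $\ell$ nats about the rivals' costs beyond the player's own cost and the solution. It also implies $\sqrt{\ell/2}$-security.

## 3 Secure CD-based algorithm

### 3.1 Design CD-based scheme

For each class we define a target $z^*$ determined by the solution, private response maps $Y_i$ of at most $d$ variables, and a residual.

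For general games, let $\tau=\mu/\bar\mu^2$ and $T=(\mathrm{Id}-\tau F)\circ\mathrm{proj}_X$. This is a contraction with fixed point $z^*=x^*-\tau F(x^*)$, and player $i$ knows its block $T_i$. Let $Y_i(z_{-i})$ be the fixed point of $T_i(\cdot,z_{-i})$, and put $\mathrm{res}(z)=\mathrm{col}(z_i-Y_i(z_{-i}))$. Number the players so that $n_1$ is smallest.

For market games, let $z^*=\lambda^*$ and $Y_i(z)=(\nabla J_i)^{-1}(-z)$. Put $\mathrm{res}(z)=\min\{z,-\sum_iY_i(z)\}$, coordinatewise.

In both cases $Y_i$ and $\mathrm{res}$ are $O(1)$-Lipschitz, and
$$\mathrm{res}(z^*)=0,\qquad\|z-z^*\|\lesssim\|\mathrm{res}(z)\|.\tag{1}$$
For general games this follows from $\|z-T(z)\|\le2\|\mathrm{res}(z)\|$. For market games it is the natural-residual error bound for the strongly monotone Lipschitz map $-\sum_iY_i$ [14, Theorem 2.3.3].

Algorithm 1 applies the differential coder used in [1] to a table of responses rather than to a trajectory.

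> **Algorithm 1** CD-based localization, with center $c$, radius $r$ and mesh $h$
>
> 1. Lay a grid of spacing $hr$ on the cube $\|z-c\|_\infty\le r$.
> 2. Player $i$ visits the grid points of the arguments of $Y_i$ along a path of adjacent points. It shares with the mediator a register $\zeta_i$, initially zero and kept between calls. At each point it sends the integer vector nearest to $(Y_i-\zeta_i)/(hr)$. Both add $hr$ times this vector to $\zeta_i$, and the mediator stores the result as the value of $\hat Y_i$.
> 3. In market games, every grid point is a candidate. In general games, the candidates are the grid points whose block $z_1$ equals $\hat Y_1(z_{-1})$ clipped to the cube. The mediator selects a candidate $\hat z$ whose residual, computed from the $\hat Y_i$, has the least maximum norm.

### 3.2 Design secure v-GNE seeking algorithm

Announcing $\hat z$ would expose its error, which depends on the costs. The mediator therefore rounds it at random, using the kernel
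$$q_u(j)=\sigma(1-|u-j|)\ \text{ if }|u-j|\le1,\qquad q_u(j)=0\ \text{ otherwise},\qquad j\in\mathbb Z.$$
These probabilities sum to one, and $u\mapsto\sqrt{q_u(j)}$ is $\sqrt3$-Lipschitz.

> **Algorithm 2** Secure v-GNE seeking
>
> Set $c_0=0$ and $r_s=(1+\tau)R\,2^{-s}$. Let $h_0\ge h_1\ge\cdots$ be powers of $1/2$. At stage $s=0,1,\dots$:
>
> 1. Run Algorithm 1 with $(c_s,r_s,h_s)$, and put $\hat u=4(\hat z-c_s)/r_s$.
> 2. The mediator draws independent coordinates $j_l\sim q_{\hat u_l}$ and broadcasts the vector $j$.
> 3. All nodes set $c_{s+1}=c_s+r_sj/4$. Player $i$ estimates $x_i^*$ by $[\mathrm{proj}_Xc_{s+1}]_i$ in general games, and by $Y_i(c_{s+1})$ in market games.

### 3.3 Convergence and security analysis

**Lemma 1.** If $h_0$ is below a small constant, then at every stage $\|z^*-c_s\|_\infty\le r_s$ and $\|\hat z-z^*\|\lesssim h_sr_s$, and each player sends $O(h_s^{-d})$ bits.

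*Proof.* Suppose $z^*$ lies in the current cube, as it does at $s=0$. Each table entry has error $O(h_sr_s)$, and some candidate lies within $O(h_sr_s)$ of $z^*$. Hence $\|\mathrm{res}(\hat z)\|\lesssim h_sr_s$, and (1) bounds $\|\hat z-z^*\|$. It follows that $\|z^*-c_{s+1}\|_\infty\le r_s/4+O(h_sr_s)\le r_{s+1}$.

By the Lipschitz property, the first vector sent in a stage has norm $O(1/h_s)$, and each of the other $O(h_s^{-d})$ vectors has norm $O(1)$. ∎

**Theorem 1.** Consider either class, and let $\ell>0$.

(i) For $\varepsilon\le1/2$, Algorithm 2 with a suitable constant mesh is $\varepsilon$-accurate with failure probability zero, leaks at most $\ell$, and uses $O\big(L(1+L/\ell)^{d/2}\big)$ bits.

(ii) With suitable decreasing meshes, the following holds for all $S\ge2$ simultaneously. After $S$ stages the error is $O(2^{-S})$, the leakage is at most $\ell$, and $O_\ell(S^{1+d/2}\ln^dS)$ bits have been used.

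(iii) If $d\ge2$, $N\ge3$ and the network of players is 2-connected, then (ii) holds without a mediator, with a larger power of $\ln S$.

*Proof.* See Appendix B.

**Remark 1.** The shrinking cube is the zooming technique of [15]. Smooth rounding turns an error $h$ into a leakage $h^2$, an effect that also underlies Raz's counterexample to strong parallel repetition [16].

**Remark 2.** With a single market, $O(L\ln(2+L/\ell))$ bits suffice, by the idea of [10]. The mediator draws a point $z$ uniformly from a grid of spacing $hr$ in $[c-r/4,c+r/4]$. It collects each $Y_i(z)$ to precision $hr$, which takes $O(\ln(1/h))$ bits, and announces the sign of the decoded residual. This shrinks the radius to $3r/4$. The sign equals that of $z-z^*$ unless $|z-z^*|\lesssim hr$, which has probability $O(h)$. A simulator that tosses a coin in that case shows that a stage leaks $O(h)$.

## 4 Lower bound for all ETCD-based algorithms

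Assume $d\ge2$ from now on. We call player 1 *Alice*, and all other nodes together *Bob*. We construct a small problem in which Bob's input is a vertex or an edge of a grid, and Alice's input can push the solution to either end of an edge. Until she has revealed enough of her input near that edge, security forces Bob to behave almost identically at its two endpoints.

### 4.1 Design of a building block

Fix a small constant $\eta$ with $1/\eta\in\mathbb N$ and a large integer constant $B$. For $M\in\mathbb N$, let $K=B^M$ and $W=W_0M$, where $W_0$ is a large integer constant.

The *vertices* are the points of $\{0,\dots,K-1\}^d$. For $0\le j<M$, an *edge of level $j$* is a pair of vertices $\{y,y+B^j\mathbf e_i\}$. A *cell of level $j$* is a cube $Q=WB^j(k_Q+[0,1)^d)$, with $k_Q\in\mathbb Z^d$, that contains a vertex. Let $\mathcal N(Q)$ consist of the cells $Q'$ of the same level with $\|k_{Q'}-k_Q\|_\infty\le1$.

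Let $\chi$ equal $\sigma(1+u)$ on $[-1,0]$, $1$ on $[0,1]$, $\sigma(2-u)$ on $[1,2]$, and $0$ elsewhere. Put $\theta(u)=\langle\mathbf 1,u\rangle\prod_i\chi(u_i)$, so that $\nabla\theta=\mathbf 1$ on $[0,1]^d$. Alice's input $a$ assigns a value $a_Q\in\{0,1,2,3\}$ to every cell of every level, and defines
$$G_a(y)=\eta y+\sum_{j<M}\frac{B^j}{\eta}\sum_{Q\text{ of level }j}a_Q\,\nabla\theta\Big(\frac y{WB^j}-k_Q\Big).\tag{2}$$
For market games let $f_a=G_a$. For general games let $f_a$ be the first coordinate of $G_a$. Write $a_{>j}$ for the variables of levels above $j$.

Bob's input $b$ is a vertex or an edge. Let $\psi$ be 4-periodic, equal to $0$ on $[0,3/2]$ and to $1$ on $[2,7/2]$, and linear in between. For a vertex $y$ and an edge $e=\{y,y+B^j\mathbf e_i\}$, define
$$g_y(t)=y,\qquad g_e(t)=y+B^j\psi(\eta t_\iota/B^j)\,\mathbf e_i .\tag{3}$$
Here $\iota=i$ for market games. For general games $t$ is a scalar and $\iota=1$.

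**Lemma 2.** The constants can be chosen so that the following hold.

(i) The maps $f_a$ and $g_b$ are $2\eta$-Lipschitz, and for market games they are gradients. The system $t=f_a(y)$, $y=g_b(t)$ has a unique solution $v(a,b)=(t,y)$, and $\|v(a,b)\|\lesssim K$.

(ii) If vertices $p,r$ satisfy $|p_1-r_1|\ge K/4$, then the first coordinates of $f_a(p)$ and $f_a(r)$ differ by at least $\eta K/8$.

(iii) Let $z$ be an endpoint of an edge $e$ of level $j$, and let $Q$ be the cell of level $j$ containing $z$. The set
$$E_{e,z}=\{a:v(a,e)=v(a,z)\}$$
contains an event that is determined by $(a_{>j},a_{\mathcal N(Q)})$ and, for every fixed $a_{>j}$, has probability $1/4$ when $a_{\mathcal N(Q)}$ is uniform.

(iv) There is $U=K^{O(1)}$ such that any two coordinates of any vectors $v(a,b)$, $v(a',b')$ are equal or at least $1/U$ apart.

*Proof.* At most $3^d$ terms of each level in (2) are nonzero at any point. The double sum therefore has Lipschitz constant at most a dimensional constant times $M/(\eta W)$. For large $W_0$ this is at most $\eta/(8\sqrt d)$. Statements (i) and (ii) follow, since $g_b\circ f_a$ is a contraction with values in $[0,K]^d$.

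For (iii), consider $\eta[f_a(z)]_\iota/B^j$. For large $B$, the levels below $j$ contribute at most $1/4$ in absolute value. The remaining part equals $a_Q$ plus a function of $a_{>j}$ and the other variables in $\mathcal N(Q)$. Exactly one value of $a_Q$ puts that part in $[1/4,5/4)$ modulo 4, which forces $\psi=0$. Exactly one puts it in $[9/4,13/4)$, which forces $\psi=1$. The appropriate choice gives $g_e(f_a(z))=z$.

For (iv), the solution for an edge lies at $y+\omega B^j\mathbf e_i$, where $\omega$ is the fixed point of a piecewise polynomial contraction of $[0,1]$. The pieces have bounded degree and rational coefficients of height $K^{O(1)}$, and none is the identity. Hence $\omega$, and with it every coordinate of $v(a,e)$, is algebraic of bounded degree and height $K^{O(1)}$. The same is immediate for vertices. Liouville's inequality (Appendix A) gives the separation. ∎

The next lemma places independent blocks in successive digits of one equilibrium.

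**Lemma 3.** Let $\eta$ and $\varepsilon$ be sufficiently small. There is an integer $S\gtrsim L/M$, $S\ge1$, such that each pair $\mathbf a=(a_1,\dots,a_S)$, $\mathbf b=(b_1,\dots,b_S)$ defines a game of the class with these properties.

(i) Alice's cost depends only on $\mathbf a$, and the other costs depend only on $\mathbf b$.

(ii) The solution is a function of $\mathbf v=(v_s)_{s\le S}$, where $v_s=v(a_s,b_s)=(t_s,y_s)$.

(iii) From her cost and any estimate of $x_1^*$, Alice can compute a message of $O(SM)$ bits. If the estimate is within $\varepsilon$, this message gives the first coordinate of every $t_s$ to within $\eta K/20$.

*Proof.* See Appendix C.

### 4.2 Leakage analysis

The *prior* on one block makes $a$ uniform and $b$ independent of $a$. With probability $1/2$, $b$ is a uniform vertex; otherwise it is a uniform edge.

**Lemma 4.** Let $P_{a,b}$ be the transcript laws of a two-party protocol, and let $\tilde P_{a,b}$ be arbitrary laws on the same transcripts. Draw $(a,b)$ from the prior and $\Pi\sim\tilde P_{a,b}$. Suppose that
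$$\mathbb E\,\mathrm{KL}(\tilde P_{a,b}\|P_{a,b})\le\gamma,\qquad I(b;\Pi\mid a,v(a,b))\le\gamma,\qquad I(a;\Pi\mid b)\le\mathcal I,\tag{4}$$
where $1\le\mathcal I\le\sqrt K$. Suppose also that
$$\mathrm{TV}(\tilde P_{a,p},\tilde P_{a,r})\ge1/3\quad\text{for all }a\text{ and all vertices with }|p_1-r_1|\ge K/4.\tag{5}$$
If $M$ is sufficiently large, then $\gamma\gtrsim M^{-3}\mathcal I^{-2/d}$.

*Proof.* See Appendix D.

**Theorem 2.** Consider either class with $d\ge2$. There is $c>0$ such that the following holds for $0<\varepsilon\le c$ and $0<\ell\le cL$. Suppose an $\varepsilon$-accurate scheme, with or without helpers, uses $C$ bits and satisfies one of these conditions:

(a) it leaks at most $\ell$ and has failure probability at most $1/3$;

(b) it is $\delta$-secure for $\delta=1-e^{-\ell}$ and has failure probability at most $(1-\delta)/3$.

Then
$$C\ \ge\ c\,\frac{L\,(L/\ell)^{d/2}}{\ln^{2d+1}(L/\ell)} .$$

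*Proof.* See Appendix E.

**Corollary 1.** Consider either class with $d\ge2$. Let a scheme run indefinitely over a fixed finite alphabet, and let its first $k$ steps be $\varepsilon_k$-accurate.

(i) If every such truncation satisfies (a) or (b) for a fixed $\ell<\infty$, then
$$\varepsilon_k\ge\exp\big(-O(k^{2/(d+2)}\ln^4k)\big).$$
Conversely, for every fixed $\ell>0$ or $\delta>0$, Algorithm 2 attains
$$\varepsilon_k\le\exp\big(-\Omega(k^{2/(d+2)}/\ln^2k)\big).$$

(ii) If $\varepsilon_k\le e^{-\Omega(k)}$ with failure probability at most $1/3$, then the first $k$ steps leak $\Omega(k)$.

Here the constants may also depend on the alphabet, the security level and the assumed linear rate.

*Proof.* Apply Theorem 2 with $C=O(k)$. For the converse, apply Theorem 1(ii), with $\ell=2\delta^2$ for $\delta$-security. ∎

**Remark 3.** The hard games have affine or inactive constraints, and their condition number can be arbitrarily close to one. Since a public feasible set only helps the players, the lower bound also applies when the constraint data are local, as in [1]. It further shows that $k$ steps over a finite alphabet require $\Omega(C_{\min}/\ln(k+1))$ triggering events from some player, where $C_{\min}$ is the bound in Theorem 2. It does not concern computational security or narrower classes such as quadratic games.

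**Remark 4.** The proof borrows the Hellinger-distance method of [17], weighted canonical paths in the style of [18], and the direct product technique of [19]. The bound in [12] rests partly on the cost of private retrieval, where the queried location must stay hidden. Here Alice is entitled to learn the exact point at which her cost matters. The obstruction is that she cannot be guided to that point securely.

## 5 Conclusion

For two classes of strongly monotone games with $d\ge2$, this paper has determined the worst-case trade-off among bits, leakage and accuracy up to a power of $\ln(L/\ell)$. No triggering or coding rule combines linear convergence over finite-alphabet links with bounded leakage, and a tabulating CD-based algorithm attains the optimal exponent $2/(d+2)$. The exact logarithmic factor, general games of two scalar players, and matching upper bounds for general games with private constraints remain open.

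## Appendix A Standard tools

*Information.* We use the chain rule, data processing, $\mathrm{Hel}^2\le\mathrm{KL}$, and Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$. For any laws $Q_Z$ depending only on $Z$,
$$I(Y;Y'\mid Z)\le\mathbb E\,\mathrm{KL}(P_{Y\mid Y',Z}\,\|\,Q_Z).\tag{A1}$$

*Protocols.* In a two-party protocol, Alice and Bob alternate messages $m_1,m_2,\dots$, with silence counted as a symbol. The probability of a prefix $\pi$ factors as $P_{a,b}(\pi)=\alpha_a(\pi)\beta_b(\pi)$. Only Alice's messages change $\alpha$, and only Bob's change $\beta$. An *antichain* is a set of prefixes none of which extends another.

*Extensions.* By Kirszbraun's theorem, a Lipschitz map on a subset of a Euclidean space extends with the same constant. The Whitney–Glaeser theorem (see [20]) treats gradients. Suppose that for all $u,u'$ in a set,
$$\|\phi(u')-\phi(u)\|\le\kappa\|u'-u\|,\qquad|\Phi(u')-\Phi(u)-\langle\phi(u),u'-u\rangle|\le\kappa\|u'-u\|^2 .$$
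Then $\phi$ extends to an $O(\kappa)$-Lipschitz gradient field on the whole space.

*Liouville's inequality* [21, Chapter 3]. Distinct algebraic numbers of bounded degree and height at most $H\ge2$ are at least $H^{-O(1)}$ apart. A bounded number of sums and products of such numbers has bounded degree and height $H^{O(1)}$.

## Appendix B Proof of Theorem 1

A player's view is a function of its cost and the broadcasts, so it suffices to simulate the broadcasts from $z^*$. At stage $s$, the simulator computes $u^*=4(z^*-c_s)/r_s$, clipped to $[-4,4]$ in each coordinate. It draws coordinate $l$ independently from
$$q'(j)=(1-h_s^2)\,q_{u_l^*}(j)+h_s^2/9,\qquad j\in\{-4,\dots,4\}.$$

On every history of the real algorithm, Lemma 1 shows that no clipping occurs and that $|\hat u_l-u_l^*|\lesssim h_s$. With $q=q_{\hat u_l}$, this gives $|\sqrt q-\sqrt{q'}|\lesssim h_s$. Since $\sqrt{q'}\ge h_s/3$, it also gives $\sqrt q\lesssim\sqrt{q'}$. Therefore
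$$\mathrm{KL}(q\|q')\le\sum_j\frac{(\sqrt q-\sqrt{q'})^2(\sqrt q+\sqrt{q'})^2}{q'}\lesssim h_s^2 .$$
By the chain rule and Lemma 1, $S$ stages leak $O(\sum_{s<S}h_s^2)$, use $O(\sum_{s<S}h_s^{-d})$ bits, and have error $O(2^{-S})$.

For (i), take $S\asymp L$ and $h_s^2\asymp\min\{1,\ell/L\}$. For (ii), take $h_s^2\asymp\min\{1,\ell\}/((s+2)\ln^2(s+2))$. In both cases the implied constants for $h_s$ are chosen small.

For (iii), we first show that the mediator's work in stage $s$ has a Boolean circuit of size $h_s^{-d}\,\mathrm{polylog}(1/h_s)$. Each player supplies its own decoded table in units of $h_sr_s$.

- In general games the entries, taken relative to $c_s$, have $O(\ln(1/h_s))$ bits.
- In market games a table is given by one base value of $O(s+\ln(1/h_s))$ bits and offsets of $O(\ln(1/h_s))$ bits. The base values are added once, at a cost that is absorbed because $s\lesssim h_s^{-d}$. Clipping this sum and the grid coordinates at a large multiple of $r_s$ does not change the selected candidate.

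All table look-ups can be done together by merge sort, in quasi-linear time on a multitape Turing machine. Time $T$ on such a machine yields circuits of size $O(T\ln T)$ [22]. The rounding probabilities are dyadic with $O(\ln(1/h_s))$ digits. The random bits are obtained as sums modulo 2 of bits supplied by all players.

By [7], $N\ge3$ players with pairwise private links can evaluate a circuit with $O(1)$ bits per gate. Moreover, each player's view can be generated exactly from its own input and the output. In a 2-connected network, a missing link is replaced by sending two additive shares along internally disjoint paths, so that any one relay sees only uniform symbols. Each view is again a randomized function of the player's cost and the broadcasts, and the leakage bound persists. ∎

## Appendix C Proof of Lemma 3

**Step 1: gluing.** Let $\Lambda$ be the set of all $y$-parts, or of all $t$-parts, of the vectors $v(a,b)$. Correspondingly, let $\phi_s=f_{a_s}$ or $\phi_s=g_{b_s}$. Enlarge $U=K^{O(1)}$ so that $U\ge K$ and $\|u\|,\|\phi_s(u)\|\le U$ on $\Lambda$. Put $\rho=\eta/(100U^4)$ and define
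$$\phi\Big(\sum_{s\le S}\rho^{s-1}u_s\Big)=\sum_{s\le S}\rho^{s-1}\phi_s(u_s),\qquad u_s\in\Lambda .$$

Suppose the digits of $u$ and $u'$ first differ at $s$, and let $\Delta=\|u_s-u'_s\|\ge1/U$. In units of $\rho^{s-1}$, each tail after $s$ has norm at most $2\rho U$. Hence
$$\|u-u'\|\ge\rho^{s-1}\Delta/2,\qquad\|\phi(u)-\phi(u')\|\le4\eta\rho^{s-1}\Delta .$$
Thus $\phi$ is well defined and has an $8\eta$-Lipschitz extension.

For market games, write $\phi_s=\nabla\Phi_s$ with $\Phi_s$ vanishing at one point of $\Lambda$. Then $|\Phi_s|\le4U^2$ on $\Lambda$. Set
$$\Phi(u)=\sum_k\Big[\rho^{2k-2}\Phi_k(u_k)+\rho^{k-1}\Big\langle\phi_k(u_k),\sum_{l>k}\rho^{l-1}u_l\Big\rangle\Big].$$
In $\Phi(u')-\Phi(u)-\langle\phi(u),u'-u\rangle$, the terms with $k<s$ cancel. What remains is $\rho^{2s-2}$ times
$$\Phi_s(u_s')-\Phi_s(u_s)-\langle\phi_s(u_s),u_s'-u_s\rangle+\text{a term of size at most }20\rho U^2 .$$
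Its absolute value is at most $2\eta\rho^{2s-2}\Delta^2\le8\eta\|u-u'\|^2$. So $\phi$ extends to a gradient field whose Lipschitz constant is at most a dimensional constant times $\eta$.

Rescale both extensions by $\phi\mapsto\kappa\phi(\cdot/\kappa)$, where $\kappa$ is a small constant divided by $K$. We obtain a map $f$ depending only on $\mathbf a$ and a map $g$ depending only on $\mathbf b$. The system $t=f(y)$, $y=g(t)$ is solved by
$$(t^*,y^*)=\kappa\sum_s\rho^{s-1}v_s ,$$
whose norm can be made smaller than any prescribed constant.

**Step 2: the games.** Let $\nu=(\mu+\bar\mu)/2$. For general games, with $x_{11}$ the first coordinate of $x_1$, take
$$J_1=\tfrac\nu2\|x_1-f(x_{-1})\mathbf e_1\|^2,\qquad J_i=\tfrac\nu2\|x_i-[g(x_{11})]_i\|^2\quad(i\ge2).$$
For small $\eta$, Assumption 1 holds. The point $x^*=(t^*\mathbf e_1,y^*)$ is interior to $X$, and $F(x^*)=0$.

For market games, fix a small positive vector $\lambda_0$ and put $w=(\lambda-\lambda_0)/\nu$. Prescribe the responses
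$$Y_1=(N-1)w-(\mathrm{Id}+f)^{-1}(Nw),\qquad Y_2=(N-1)w-(\mathrm{Id}+g)^{-1}(Nw),$$
and $Y_i=-w$ for $i\ge3$. Each is a gradient field equal to $-w$ plus a map with small Lipschitz constant. By convex conjugation, for small $\eta$ each is the response of a $\mu$-strongly convex cost with $\bar\mu$-Lipschitz gradient.

At $w^*=(t^*+y^*)/N$ the two inverses equal $y^*$ and $t^*$, so $\sum_iY_i=0$. Hence $\lambda^*=\lambda_0+\nu w^*>0$, and
$$x_1^*=t^*-w^*,\qquad x_2^*=y^*-w^*,\qquad x_i^*=-w^*\quad(i\ge3).$$
This proves (i) and (ii).

**Step 3: decoding.** In both classes, $t^*$ is an $O(1)$-Lipschitz function of $x_1^*$ known to Alice. For market games this uses $\lambda^*=-\nabla J_1(x_1^*)$. An estimate within $\varepsilon$ therefore gives her the first coordinate of $t^*/\kappa$ to within $c_1\varepsilon K$, for a constant $c_1$.

Let $S$ be the largest integer with $c_1\varepsilon\le\rho^{S-1}\eta/40$. For small $\varepsilon$ we have $S\ge1$, and $S\gtrsim L/M$ because $\ln(1/\rho)\asymp M$. Alice reports the string of possible first-coordinate digits whose value is nearest to her estimate. This takes $O(S\ln U)=O(SM)$ bits. Its value is within $\rho^{S-1}\eta K/20$ of the true one. Strings that differ before position $S$ have values at least $\rho^{S-2}/(2U)$ apart, which is larger. So the first $S-1$ digits are exact and the last is within $\eta K/20$. ∎

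## Appendix D Proof of Lemma 4

We may assume that $\gamma$ is below a small constant. Define
$$\bar\alpha(\pi)=\mathbb E_a\alpha_a(\pi),\qquad\omega_\pi(a)=\Pr(a)\,\alpha_a(\pi)/\bar\alpha(\pi),\qquad u_b(\pi)=\sqrt{\beta_b(\pi)},$$
ignoring prefixes with $\bar\alpha=0$. For a vertex $y$, let $P_y$ and $\tilde P_y$ be the laws of $(a,\Pi)$ when $a$ is uniform and $b=y$. Under every $P_y$, the posterior of $a$ at $\pi$ is $\omega_\pi$.

Call an edge $e$ *blocked* at $\pi$ if $\omega_{\pi'}(E_{e,z})<1/16$ for some endpoint $z$ and some prefix $\pi'$ of $\pi$, possibly $\pi$ itself. Put $\xi_j=B^j/K$.

**Step 1: Bob's likelihoods change little across unblocked edges.** Define
$$D_e=\sum_{z\in e}\mathbb E_a\big[\mathbf 1_{E_{e,z}}\,\mathrm{Hel}^2(P_{a,z},P_{a,e})\big].$$
Let $\bar P_{a,v}$ be the law of $\Pi$ given $(a,v)$ under $\tilde P$, and put $D'(b)=\mathbb E_a\mathrm{Hel}^2(P_{a,b},\bar P_{a,v(a,b)})$. By (4) and the triangle inequality,
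$$\mathbb E_bD'(b)\le4\gamma,\qquad D_e\le2\sum_{z\in e}\big(D'(z)+D'(e)\big).$$
A vertex has prior mass $1/(2K^d)$ and lies in at most $2dM$ edges. An edge has prior mass at least $1/(2dMK^d)$. Hence
$$\sum_eD_e\lesssim MK^d\gamma .\tag{D1}$$

If $e=\{y,y'\}$ is unblocked at $\pi$, then $(u_y-u_{y'})^2\le32\sum_{z\in e}\omega_\pi(E_{e,z})(u_z-u_e)^2$. Multiply by $\bar\alpha(\pi)$ and apply data processing for $\mathrm{Hel}^2$. For every antichain $\mathcal T$ this gives
$$\sum_{\pi\in\mathcal T:\ e\text{ unblocked}}\bar\alpha(\pi)\big(u_y(\pi)-u_{y'}(\pi)\big)^2\le32D_e .\tag{D2}$$

**Step 2: few edges become blocked.** Fix a vertex $y$, and let $\tilde\omega_\pi$ be the posterior of $a$ under $\tilde P_y$. Call a transcript *regular* if $\mathrm{TV}(\tilde\omega_\pi,\omega_\pi)\le1/16$ at all its prefixes. Stop at the first violation, and apply the chain rule and Pinsker's inequality. This gives
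$$\tilde P_y(\text{not regular})\le128\,\mathrm{KL}(\tilde P_y\|P_y).$$
The average of the right side over $y$ is at most $256\gamma$.

For a cell $Q$ of level $j$, let
$$Z_Q(\pi)=|\mathcal N(Q)|\ln4-H_{\tilde\omega_\pi}(a_{\mathcal N(Q)}\mid a_{>j}),$$
where $H$ is conditional entropy. By concavity of $H$, this is a nonnegative submartingale under $\tilde P_y$. Its final mean is $I(a_{\mathcal N(Q)};\Pi\mid a_{>j})$. It also equals the relative entropy of the posterior of $(a_{>j},a_{\mathcal N(Q)})$ with respect to the law obtained by resampling $a_{\mathcal N(Q)}$ uniformly.

Suppose a level-$j$ edge becomes blocked on a regular transcript through an endpoint in $Q$. At that moment the event of Lemma 2(iii) has $\tilde\omega_\pi$-probability below $1/8$, against $1/4$ after resampling. So $Z_Q\ge1/32$ by Pinsker's inequality. By Doob's inequality, $Z_Q$ reaches $1/32$ with probability at most $32\,I(a_{\mathcal N(Q)};\Pi\mid a_{>j})$.

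The cells of level $j$ split into $3^d$ families, within each of which the sets $\mathcal N(Q)$ are disjoint. The variables $a_Q$ are independent, so
$$\sum_QI(a_{\mathcal N(Q)};\Pi\mid a_{>j})\le3^d\,I(a_{\text{level }j};\Pi\mid a_{>j}).$$
Let $\mathcal I_j$ be the average over $y$ of the last mutual information. The chain rule and (4) give $\sum_j\mathcal I_j\le2\mathcal I$.

A cell meets at most $2d(W\xi_jK)^d$ edges of its level. Thus the final number $n_j$ of blocked level-$j$ edges satisfies, for uniform $y$ and $\Pi\sim\tilde P_y$,
$$\mathbb E[n_j\mathbf 1_{\rm regular}]\lesssim K^d\min\{1,(W\xi_j)^d\mathcal I_j\}.\tag{D3}$$

**Step 3: random paths have small resistance.** Join vertices $p,q$ by changing the coordinates in order. In direction $i$, use the base-$B$ expansion of $|q_i-p_i|$, taking longer edges first. Call these at most $dBM$ edges *roots*.

Given $\pi$, repeatedly replace each blocked edge of the path by its $B$ consecutive subedges of the next lower level. Give weight $w_e=1$ to a root, and weight $w_e=\xi_j$ to any other level-$j$ edge that subdivision could produce. Give all remaining edges weight zero. The weights depend only on $(p,q)$.

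Let $\mathcal R(p,q;\pi)$ be the sum of $1/w_e$ over the final path. Set $\mathcal R=\infty$ if the procedure meets a blocked edge of level 0. This quantity is nondecreasing along a transcript.

Let $p,q$ be independent and uniform. A fixed level-$j$ edge in direction $i$ has positive weight only if it lies on the line used in that direction and its $i$-th coordinates are congruent to $p_i$ modulo $B^j$. This has probability at most $K^{1-d}B^{-j}=1/(K^d\xi_j)$. To be a root it must also lie within $B^{j+1}$ of $q_i$, which costs a further factor $O(\xi_j)$. Therefore
$$\mathbb E\,w_e\lesssim K^{-d}.\tag{D4}$$

Subdividing a level-$j$ edge adds at most $B^2/\xi_j$ to $\mathcal R$. So, for a fixed transcript,
$$\Pr(\mathcal R=\infty)\le n_0K^{1-d},\qquad\mathbb E[\mathcal R\,\mathbf 1_{\mathcal R<\infty}]\lesssim M+\sum_j\frac{n_j}{K^d\xi_j^2}.$$
Put $\xi_*=1/(W\mathcal I^{1/d})$, and treat $\xi_j\ge\xi_*$ and $\xi_j<\xi_*$ separately. Since $d\ge2$,
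$$\sum_j\xi_j^{-2}\min\{1,(W\xi_j)^d\mathcal I_j\}\le2\xi_*^{-2}+2W^d\xi_*^{d-2}\mathcal I=4W^2\mathcal I^{2/d}.$$

Now let $y,p,q$ be independent and uniform, with $\Pi\sim P_y$. Passing from $\tilde P_y$ to $P_y$ costs at most $\sqrt\gamma$ on average. By (D3) and Markov's inequality,
$$\Pr\big(\mathcal R(p,q;\Pi)>\mathcal R_0\big)\le\sqrt\gamma+256\gamma+O\Big(\frac{W^d\mathcal I}{K^{d-1}}+\frac{M^2\mathcal I^{2/d}}{\mathcal R_0}\Big)\le\frac1{100}\tag{D5}$$
for a suitable $\mathcal R_0\asymp M^2\mathcal I^{2/d}$. The last inequality uses $\mathcal I\le\sqrt K$ and $M$ large.

**Step 4: stop when two vertices first become distinguishable.** Let $p,q,r$ be independent uniform vertices. Let $\mathcal T$ be the antichain of shortest prefixes with $\beta_p>0$ and $\beta_r\le\frac{11}{12}\beta_p$. All probabilities below are averaged over $p,q,r$.

For large $K$, the event $|p_1-r_1|\ge K/4$ has probability at least $1/2$. By (4) and (5),
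$$\tfrac16-2\sqrt\gamma\le\mathbb E\,\mathrm{TV}(P_{a,p},P_{a,r})=\mathbb E\sum_{\text{complete }\pi}\bar\alpha\,(\beta_p-\beta_r)_+\le\tfrac1{12}+P_p(\text{reach }\mathcal T).$$
So $\mathcal T$ is reached with $P_p$-probability at least $1/16$.

We next bound the resistances of both paths at the stopping time. By (D5) with $y=p$, the event $\mathcal R(r,q;\cdot)>\mathcal R_0$ has $P_p$-probability at most $1/100$.

The other path depends on $p$, so we change measure. Every $\pi\in\mathcal T$ ends with a message of Bob, which blocks no new edge. If $\mathcal R(p,q;\pi)>\mathcal R_0$, then the shortest prefix with this property is a proper prefix of $\pi$. There $\beta_p\le\frac{12}{11}\beta_r$. Summing over these shortest prefixes and applying (D5) with $y=r$ bounds the $P_p$-probability by $\frac{12}{11}\cdot\frac1{100}$.

Hence, with $P_p$-probability at least $1/25$, the transcript reaches some $\pi\in\mathcal T$ at which both resistances are at most $\mathcal R_0$. The two subdivided paths then join $p$ to $r$ through unblocked edges. By the Cauchy–Schwarz inequality,
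$$\frac{\beta_p(\pi)}{600}\le(u_p-u_r)^2\le2\mathcal R_0\sum_{e=\{y,y'\}\text{ unblocked}}\big(w_e^{p,q}+w_e^{r,q}\big)(u_y-u_{y'})^2 .$$
Multiply by $\bar\alpha(\pi)$, sum over these $\pi$ using (D2), and average over $p,q,r$. Then (D4) and (D1) give
$$1\lesssim\mathcal R_0K^{-d}\sum_eD_e\lesssim\mathcal R_0M\gamma\lesssim M^3\mathcal I^{2/d}\gamma .\qquad∎$$

## Appendix E Proof of Theorem 2

Let $M=\lceil d\log_B(L/\ell)\rceil$, so that $K\ge(L/\ell)^d$. This $M$ is large when $c$ is small. Run the scheme on the games of Lemma 3, with the $S$ blocks drawn independently from the prior. Let $\Pi$ consist of the messages between Alice and Bob, followed by Alice's message from Lemma 3(iii). Denote its law by $P_{\mathbf a,\mathbf b}$.

The transcript $\Pi$ is a function of Alice's view. By Lemma 3(i) and (ii), her simulator therefore induces transcript laws $P^{\rm sim}_{\mathbf a,\mathbf v}$ that depend only on $(\mathbf a,\mathbf v)$.

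**Step 1: a common reformulation.** In case (a), put $\tilde P=P$. In case (b), let $\tilde P_{\mathbf a,\mathbf b}$ be the normalization of $\min\{P_{\mathbf a,\mathbf b},P^{\rm sim}_{\mathbf a,\mathbf v}\}$, which has mass at least $1-\delta=e^{-\ell}$. In both cases, for every input pair,
$$\mathrm{KL}(\tilde P_{\mathbf a,\mathbf b}\|P_{\mathbf a,\mathbf b})\le\ell,\qquad\mathrm{KL}(\tilde P_{\mathbf a,\mathbf b}\|P^{\rm sim}_{\mathbf a,\mathbf v})\le\ell .$$
Moreover, Alice's last message is correct with $\tilde P$-probability at least $2/3$. All information quantities below refer to $\tilde P$, and the inputs still follow the prior. By (A1),
$$I(\mathbf b;\Pi\mid\mathbf a,\mathbf v)\le\ell .\tag{E1}$$

Fix $\mathcal A'\subseteq\{1,\dots,S\}$. Under $P$, the law of Alice's next message given $(\mathbf a_{\mathcal A'},\mathbf b,m_{<k})$ does not depend on $\mathbf b$, because $\mathbf a$ and $\mathbf b$ are independent and $P$ factors. Apply the chain rule to the relative entropy of $(\mathbf a_{\mathcal A'},\mathbf b,\Pi)$ and use (A1). This yields
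$$\sum_{k\text{ of Alice}}I(m_k;\mathbf b\mid\mathbf a_{\mathcal A'},m_{<k})\le\ell .\tag{E2}$$
The same holds with the two parties exchanged.

In the chain rule for $I(\mathbf a;\Pi\mid\mathbf b)$, Bob's messages thus contribute at most $\ell$. Alice's messages contribute at most the entropy of her record and last message. Hence
$$I(\mathbf a;\Pi\mid\mathbf b)\le C':=C+O(SM)+\ell .\tag{E3}$$

**Step 2: isolating one block.** Take two independent uniform orderings of $\{1,\dots,S\}$ and an independent uniform index $s$. Let $\mathcal A$ and $\mathcal B$ be the sets of predecessors of $s$ in the two orderings, and put $\Xi=(\mathbf a_{\mathcal A},\mathbf b_{\mathcal B})$. Define
$$\Gamma_1=\sum_{k\text{ of Alice}}I(m_k;b_s\mid a_s,\Xi,m_{<k}),\qquad\Gamma_2=\sum_{k\text{ of Bob}}I(m_k;a_s\mid b_s,\Xi,m_{<k}),$$
$$\Gamma_3=I(b_s;\Pi\mid a_s,v_s,\Xi),\qquad\Gamma_4=I(a_s;\Pi\mid b_s,\Xi).$$
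Let $\mathcal E$ be the event that $s$ has rank at least $S/2$ in both orderings. It has probability at least $1/4$.

Given $\mathcal A'=\mathcal A\cup\{s\}$ and the second ordering, $s$ is uniform in $\mathcal A'$. The chain rule along the second ordering and (E2) bound the conditional mean of $\Gamma_1$ by $\ell/|\mathcal A'|$. Thus $\mathbb E[\Gamma_1\mid\mathcal E]\le8\ell/S$, and likewise for $\Gamma_2$.

Independence of the blocks gives
$$\Gamma_3\le I(b_s;\Pi\mid\mathbf a,\mathbf v,\mathbf b_{\mathcal B}),\qquad\Gamma_4\le I(a_s;\Pi\mid\mathbf b,\mathbf a_{\mathcal A}).$$
By the chain rule, (E1) and (E3), we obtain $\mathbb E[\Gamma_3\mid\mathcal E]\le4\ell/S$ and $\mathbb E[\Gamma_4\mid\mathcal E]\le4C'/S$.

By Markov's inequality, we can fix $s$, $\mathcal A$, $\mathcal B$ and a value of $\Xi$ such that, conditionally on that value,
$$\Gamma_1+\Gamma_2+\Gamma_3\le\gamma:=60\ell/S,\qquad\Gamma_4\le\mathcal I:=1+12C'/S .$$
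The pair $(a,b)=(a_s,b_s)$ still follows the prior. Let $\tilde P_{a,b}$ be the conditional law of $\Pi$.

Define a protocol for this one block. Alice draws each of her messages from its conditional law given $a$ and the past, and Bob does the same given $b$ and the past. On null histories they act arbitrarily. By the chain rule, the transcript laws $P_{a,b}$ of this protocol satisfy
$$\mathbb E\,\mathrm{KL}(\tilde P_{a,b}\|P_{a,b})=\Gamma_1+\Gamma_2 .$$
So (4) holds.

Under $\tilde P_{a,p}$, the last message gives the first coordinate of $f_a(p)$ to within $\eta K/20$ with probability at least $2/3$. The same is true for $r$. By Lemma 2(ii), these two events are disjoint when $|p_1-r_1|\ge K/4$. So (5) holds.

**Step 3: conclusion.** Either $\mathcal I>\sqrt K\ge(L/\ell)^{d/2}$, or Lemma 4 gives $\mathcal I\gtrsim(S/(\ell M^3))^{d/2}$. Since $S\gtrsim L/M$, in both cases
$$\mathcal I\gtrsim(L/\ell)^{d/2}M^{-2d}.$$
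On the other hand, $\ell/S\lesssim M$, so $\mathcal I\le12C/S+O(M)$. For large $L/\ell$ the term $O(M)$ is negligible. Therefore
$$C\gtrsim S\,(L/\ell)^{d/2}M^{-2d}\gtrsim L\,(L/\ell)^{d/2}M^{-2d-1}.$$
Since $M\asymp\ln(L/\ell)$, the theorem follows. ∎
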